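# Integration of Products of t Densities by Mixture Importance Sampling: The Number of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of multivariate t densities, with one component for each mode of the integrand, is a standard importance function. This choice is examined when the integrand is a product of $n\ge2$ proper multivariate t densities on $R^p$. The number $n$ and the degrees of freedom are held fixed, and the locations and scale matrices are arbitrary. In each fixed dimension the choice is shown to be adequate: suitably scaled components at the modes keep the normalized weight function bounded, uniformly over all locations and scales. The least number of t components that permits a uniform bound is exactly $\binom{p+n-1}{p}$, and a mixture of this size is given in closed form. As $p$ grows, one component per mode becomes very inefficient. There are unimodal products for which every single t importance function has squared variation coefficient above $e^{cp^2}$. A mixture of $O(p^{3(n-1)/2}\log^np)$ components always suffices to bring this coefficient below any given positive level. For $n=2$ the exponent $3/2$ cannot be lowered.

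**Key Words:** Mixture, Poly-t density, Number of modes, Weight function, Volume sampling.

## 1 Introduction

Posterior expectations have the form $\int\varphi(\theta)f(\theta)d\theta/Z$, where $\theta\in R^p$ and $Z=\int f(\theta)d\theta$. Importance Sampling estimates them by drawing from a density $g$ and weighting by $w=f/g$. Two measures of the quality of $g$ are the squared variation coefficient of $w$ and the largest normalized weight,

$$CV^2=\int\frac{f^2}{Z^2g}\,d\theta-1,\qquad w^*=\sup_\theta\frac{f(\theta)}{Zg(\theta)}.$$

They satisfy $1+CV^2\le w^*$, and $1/w^*$ is the best acceptance rate of rejection sampling from $g$.

Oh and Berger (1991) took $g=\sum_{j=1}^m\varepsilon_jg_j$, a mixture of multivariate t densities, and set $m$ equal to the number of modes of $f$. They observed that further components might help, but found no natural places to put them. Their test integrand was a product-form poly-t density (Drèze 1977),

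$$f(\theta)=\prod_{i=1}^nq_i(\theta)^{-(p+\nu_i)/2},\qquad q_i(\theta)=d_i+(\theta-\xi_i)'P_i(\theta-\xi_i),\tag{1}$$

with $n\ge2$, $\nu_i>0$, $d_i>0$ and $P_i$ positive definite. Such posteriors arise when several normal samples share a mean or a regression vector but have unrelated variances. We ask how many components (1) really requires, and whether the modes are enough.

Several lines of work bear on this question. Adaptive schemes add components until the fit is acceptable, references including Bornkamp (2011) and Hoogerheide, Opschoor and van Dijk (2012). They do not bound the number added. Importance functions built at the modes have been analyzed for sequences of concentrating posteriors, references including Schillings, Sprungk and Wacker (2020) and Egéa, Gu, Rudolf and Sprungk (2026). For (1) itself, Dickey (1968) and Richard and Tompa (1980) reduce integration to $n-1$ dimensions. Cai, Gower, Blei and Saul (2025) use the same identity to write $f$ as a continuous mixture of t densities and to draw weighted samples. We know of no earlier bound on the size of a finite mixture that is uniform over the locations and scales in (1).

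Throughout, $c$ and $C$ denote positive constants that depend only on $n,\nu_1,\dots,\nu_n$, unless stated otherwise. Put

$$B=\binom{p+n-1}{p}.$$

The results are as follows.

(i) Every $f$ of the form (1) has an explicit mixture of $B$ t densities with $w^*\le e^{Cp}$. With fewer than $B$ t components, the best attainable $CV^2$ is unbounded over (1), for every fixed $p$.

(ii) Every such $f$ has a mixture of t densities centered at distinct modes with $w^*\le e^{Cp^n}$. For large $p$, some unimodal $f$ has $CV^2\ge e^{cp^2}$ for every single t density.

(iii) For each $\eta>0$, a mixture of $O(p^{3(n-1)/2}\log^np)$ t densities achieves $w^*\le1+\eta$. With at most $p^{3/2}/\log^2p$ t components, the best $CV^2$ can grow faster than every power of $p$, even for unimodal $f$.

The count in (i) is exact for all $n$ and $p$. For $n=2$, the bounds in (ii) agree up to the constant in the exponent, and those in (iii) agree up to logarithmic factors. For $n\ge3$ a gap remains in (ii) and (iii).

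Section 2 describes the structure of (1) that will be used. The mixtures are constructed in Section 3, and the two examples that give the lower bounds are in Section 4. Conclusions are drawn in Section 5. Formal statements and proofs are collected in the appendix.

## 2 Structure of the Integrand

Write $a_i=p+\nu_i$, $a=(a_1,\dots,a_n)'$, $A=\sum a_i$ and $\omega_i=a_i/A$. Label the factors so that $\nu=\nu_1$ is the smallest of the $\nu_i$. Note that $A\le Cp$ and $\omega_i\ge c$. A mode means a local maximum of $f$.

### 2.1 Control Points

For $t\in(0,\infty)^n$, let $P(t)=\sum t_iP_i$ and $D(t)=\det P(t)$. Completing the square gives

$$\sum_it_iq_i(\theta)=V(t)+(\theta-\mu(t))'P(t)(\theta-\mu(t)).$$

Let $\mathcal K$ be the set of the $B$ vectors of $n$ nonnegative integers with sum $p$, and write $t^k=\prod t_i^{k_i}$. By Cramer's rule, $D(t)$ and $D(t)\mu(t)$ are homogeneous polynomials of degree $p$. Define $D_k$ and $x_k$ by

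$$D(t)=\sum_{k\in\mathcal K}D_kt^k,\qquad D(t)\mu(t)=\sum_{k\in\mathcal K}D_kx_kt^k.\tag{2}$$

Each $D_k$ is positive, being a positive multiple of a mixed discriminant of positive definite matrices. Thus $\mu(t)$ is the average of the $x_k$ under the probabilities $\pi_k(t)=D_kt^k/D(t)$. We call the $x_k$ the *control points*.

Lemma A.1 in the appendix shows that

$$\sum_k\pi_k(t)\sum_it_iq_i(x_k)\le nV(t).\tag{3}$$

For $K\ge1$, say that $x$ *$K$-covers* $\theta$ if $q_i(x)\le Kq_i(\theta)$ for all $i$. The choice $t_i=1/q_i(\theta)$ has $V(t)\le n$, so (3) implies that

$$\text{every }\theta\in R^p\text{ is }n^2\text{-covered by a control point.}\tag{4}$$

These facts have close relatives. Formula (2) groups the terms of the representation of a least squares solution as an average of solutions of square subsystems (Ben-Tal and Teboulle 1990). For the ungrouped solutions, Dereziński and Warmuth (2017) proved the analogue of (3) with the sharp factor $p+1$. Grouping replaces this factor by $n$, which is free of the dimension.

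Statement (4) says that the control points form an approximate Pareto set in the sense of Papadimitriou and Yannakakis (2000), whose general size bound depends on the range of the objectives. Compton et al. (2026) remove that dependence for maximization over a convex set, whereas here the $q_i$ are minimized. The number $B$ is also the maximal number of components of the special fiber of a Mustafin variety (Cartwright, Häbich, Sturmfels and Werner 2011). That analogy guided the present work, although none of its results is used.

### 2.2 A Continuous Family of t Kernels

For $s,u\in R^n$ define

$$F_s(\theta)=e^{a's/2}\Big(\sum_i\omega_ie^{s_i}q_i(\theta)\Big)^{-A/2},\qquad\psi(u)=e^{a'u/2}\Big(\sum_i\omega_ie^{u_i}\Big)^{-A/2}.$$

The $F_s$ are the t kernels in Dickey's identity. Both functions are unchanged when a constant is added to all coordinates of $s$ or $u$. Put $\|u\|=\max u_i-\min u_i$, and let $s(\theta)$ have coordinates $-\log q_i(\theta)$. Then

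$$F_s(\theta)=f(\theta)\,\psi(s-s(\theta)),\qquad e^{-A\|u\|/2}\le\psi(u)\le1,\tag{5}$$

the last inequality being Jensen's. Let

$$I(b)=\int_{R^p}(1+x'x)^{-b/2}dx=\pi^{p/2}\,\Gamma((b-p)/2)/\Gamma(b/2).$$

With $t_i=\omega_ie^{s_i}$, the mass of $F_s$ is

$$Z(s)=\int F_s\,d\theta=I(A)\,e^{a's/2}D(t)^{-1/2}V(t)^{-(A-p)/2}\le Z.\tag{6}$$

### 2.3 Stratification

Oh and Berger sample the components separately. If a fraction $\phi_j$ of the draws comes from $g_j$, their criterion is

$$CV_{st}^2=Z^{-2}\sum_j\varepsilon_j^2\,var_{g_j}(w)/\phi_j.$$

Under proportional allocation this is at most $CV^2$, so our upper bounds apply to it.

In the other direction, $f=\sum\varepsilon_jwg_j$ gives $f^2/\sum g_j\le\sum\varepsilon_j^2w^2g_j$ by the Cauchy–Schwarz inequality. Integration shows that the equally weighted mixture of the same components has

$$1+CV^2\le m(1+CV_{st}^2).$$

Our lower bounds hold for all mixing weights. They therefore apply to every allocation, with the loss of a factor $m$.

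## 3 Selection of the Components

### 3.1 The Algorithm

For $x\in R^p$ put

$$H(x)=\sum_i\frac{P_i}{q_i(x)},\qquad\rho_x(\theta)=1+(\theta-x)'H(x)(\theta-x).$$

Let $g_x$ be the density proportional to $\rho_x^{-(p+\nu/2)/2}$. It is the t density with $\nu/2$ degrees of freedom, location $x$ and scale matrix $(2/\nu)H(x)^{-1}$.

- Step 1. Obtain the control points $x_k$ from the coefficients in (2).
- Step 2. Compute $H(x_k)$ for each $k$.
- Step 3. Use $g=B^{-1}\sum_kg_{x_k}$.

Neither a search for modes nor a numerical minimization is involved.

### 3.2 Justification and Variants

**The control point mixture.** By Lemma A.2, a bounded multiple of $g_x$ lies above $f/Z$ at all points that $x$ covers. Together with (4), this gives $w^*\le e^{Cp}$ (Theorem A.1).

**Components at the modes.** Each control point is itself covered by a mode, with a factor that does not depend on the locations and scales. The control points may therefore be replaced by modes, at the cost of a larger bound (Theorem A.2).

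It matters here that the scale comes from $H$ and not from the Hessian of $\log f$. Take $p=1$, $n=2$, $\nu_1=\nu_2$ and $q_{1,2}=1+(\theta\pm b)^2$, so that

$$q_1q_2=(1+b^2)^2+2(1-b^2)\theta^2+\theta^4.$$

As $b\uparrow1$, the density $f/Z$ converges while the Hessian at its only mode tends to zero. A t density with fixed degrees of freedom, scaled by that Hessian, has $CV^2\to\infty$.

**A bound free of the dimension.** By (5), a sum of the $F_s$ over a lattice with mesh of order $p^{-1/2}$ is nearly proportional to $f$. This is the trapezoidal discretization familiar from exponential sum approximations of powers (Beylkin and Monzón 2010). The difficulty is to truncate the lattice to a size that does not depend on the locations and scales. Theorem A.3 does so by keeping the lattice points near certain of the $s(x_k)$. The rest of $f$ is covered by coarser lattices and by the $g_{x_k}$.

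## 4 Two Examples

### 4.1 An Integrand That Needs $B$ Components

Fix affine functions $\ell_{ij}$ on $R^p$, for $i\le n$ and $j\le p$, in general position. This means that any $p$ of them have independent gradients and no $p+1$ have a common zero. For a large number $N$, let $f_N$ be (1) with

$$q_i=1+\sum_{j=1}^p\lambda_{ij}\ell_{ij}^2,\qquad\lambda_{i,p+1}=1,\qquad\lambda_{ij}=N^{1/(a_i-j)}\lambda_{i,j+1}.\tag{7}$$

For $k\in\mathcal K$, let $y_k$ be the common zero of the $p$ functions $\ell_{ij}$ with $j\le k_i$. This resembles the generic configuration in Example 2.2 of Cartwright et al. (2011).

The exponents in (7) are chosen so that each of the $B$ points $y_k$ carries a share of the mass that stays bounded away from zero as $N\to\infty$. Theorem A.4 shows that no t component can serve two of them. For four factors in ten dimensions, the size of Oh and Berger's example, the worst case thus requires $B=286$ components.

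### 4.2 A Unimodal Integrand with Widely Spread Mass

Let $h>0$ be small, and put

$$\alpha=1-2\omega_1,\quad\tau=h(A-p),\quad\sigma_j=h\Big(j-\frac{p+1}2\Big),\quad s_-=\frac{hp}8,\quad s_+=\frac{hp}4.$$

Then $0\le\alpha\le1-c$ and $A\alpha=A-2p-2\nu$. Define

$$G(s)=e^{-(s^2+hA\alpha s)/\tau},\qquad\zeta(s)=-\frac{G'(s)}{G(s)}=\frac{2s+hA\alpha}\tau,$$

$$\chi(u)=\tfrac12\{G(u+\mathrm i\pi/2)+G(u-\mathrm i\pi/2)\}=e^{\pi^2/(4\tau)}G(u)\cos(\pi\zeta(u)/2).$$

For $1\le j\le p$ we have $|\zeta(\sigma_j)|\le(p+A\alpha)/(A-p)<1$, so $\chi(\sigma_j)>0$. Set

$$b_j=\{4h\chi(\sigma_j)/\pi\}^{1/2},\qquad\beta_\pm=8(1-\alpha)^{-2}G(s_\pm)e^{\mp s_\pm}.$$

The integrand is (1) with $q_2=\dots=q_n$ and

$$2\omega_1q_1=2\beta_++\sum_{j=1}^pe^{-\sigma_j}(\theta_j-b_j)^2,\qquad2(1-\omega_1)q_2=2\beta_-+\sum_{j=1}^pe^{\sigma_j}\theta_j^2.\tag{8}$$

The $b_j$ are chosen so that the factors in (6) nearly cancel over an interval with length of order $hp$. All the kernels $F_s$ in this interval contribute to $f$, and their shapes differ too much for a few elliptical densities to match them. Yet $f$ has only one mode (Theorem A.5).

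## 5 Summary and Conclusions

For products of t densities, one component per mode protects against arbitrary locations and scales, but not against high dimension. For two factors and large $p$, the results can be summarized in a table. Each entry refers to the worst integrand and the best mixture of t densities.

| Number of components | $\log(1+CV^2)$ |
|---|---|
| a fixed number, at most $p$ | unbounded |
| one per mode | of exact order $p^2$ |
| $p+1$ | of exact order $p$ |
| at most $p^{3/2}/\log^2p$ | at least $c\log^2p$ |
| $C_\eta p^{3/2}\log^2p$ | at most $\eta$ |

These are worst-case statements, and the constants have not been optimized. In practice the control points may be most useful as the starting values for extra components that Oh and Berger lacked. We have not tested this numerically.

For $n\ge3$, we have not determined how many components give a bound free of $p$. Up to logarithms, the number lies between orders $p^{n-1}$ and $p^{3(n-1)/2}$. The proofs also need every factor to be a proper t density, and so do not cover poly-t densities of ratio form.

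## Appendix

**Lemma A.1** *Inequality (3) holds for all $t\in(0,\infty)^n$.*

Proof: Write $q_i(\theta)=z'Q_iz$, where $z=(1,\theta')'$ and $Q_i$ is positive definite. Let $Q(t)=\sum t_iQ_i$, and expand its determinant and adjugate as

$$\det Q(t)=D(t)V(t)=\sum_lE_lt^l,\qquad\operatorname{adj}Q(t)=\sum_{k\in\mathcal K}W_kt^k.$$

The first column of $\operatorname{adj}Q(t)$ is $D(t)(1,\mu(t)')'$. Hence the first column of $W_k$ is $D_kz_k$, where $z_k=(1,x_k')'$. With $e_i$ the unit vectors of $R^n$, we claim that

$$D_kt^k\sum_it_iq_i(x_k)\le\sum_iE_{k+e_i}t^{k+e_i}.\tag{9}$$

Replacing $q_i$ by $t_iq_i$ does not change $x_k$, so it suffices to take $t=(1,\dots,1)$.

Stack the matrices $Q_i^{1/2}$ into a matrix $R$. Let the *type* of a set of rows be the vector counting its members in each block. The Cauchy–Binet formula and the identity $v'(\operatorname{adj}Q)v=\det(Q+vv')-\det Q$ give

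$$E_l=\sum_{T\text{ of type }l}(\det R_T)^2,\qquad v'W_kv=\sum_{S\text{ of type }k}\Big[\det\begin{pmatrix}v'\\R_S\end{pmatrix}\Big]^2.$$

In particular $E_l\ge0$ and $W_k$ is positive semidefinite.

Let $\{\mathbf e_T\}$ be the standard basis of the exterior algebra indexed by sets of rows. Put $\Omega=\sum(\det R_T)\mathbf e_T$, summed over $T$ of the types $k+e_1,\dots,k+e_n$. Then $|\Omega|^2=\sum_iE_{k+e_i}$. If $v=R'y$ and $S$ has type $k$, the bracketed determinant equals $\langle\Omega,y\wedge\mathbf e_S\rangle$. Exterior multiplication by $y$ has norm at most $|y|$, so

$$v'W_kv\le|y|^2|\Omega|^2.$$

Take $y=Rz_k$, so that $L=|y|^2=v'z_k=\sum_iq_i(x_k)$. With $z_0=(1,0,\dots,0)'$,

$$(D_kL)^2=(v'W_kz_0)^2\le(v'W_kv)(z_0'W_kz_0)\le L|\Omega|^2D_k.$$

This proves (9). When (9) is summed over $k$, each $E_lt^l$ occurs at most $n$ times. Division by $D(t)$ gives (3). □

**Lemma A.2** *Suppose that $x$ $K$-covers $\theta$, and let $r_i=q_i(\theta)/q_i(x)$ and $r^*=\max r_i$. Then*

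$$\frac{f(\theta)}{f(x)}\le K^{A/2}(Kr^*)^{-(p+\nu)/2},\tag{10}$$

$$r^*/2\le\rho_x(\theta)\le5nKr^*,\tag{11}$$

$$f(\theta)/Z\le(CK)^{A/2}\rho_x(\theta)^{-\nu/4}g_x(\theta).\tag{12}$$

Proof: We have $f(\theta)/f(x)=K^{A/2}\prod(Kr_i)^{-a_i/2}$, and every $Kr_i\ge1$. This gives (10).

Let $\delta_i=(\theta-x)'P_i(\theta-x)$. The triangle inequality gives $q_i(\theta)\le2q_i(x)+2\delta_i$ and $\delta_i\le2q_i(\theta)+2q_i(x)$. These imply (11).

The first inequality in (11) does not need the covering assumption. Hence $f\ge f(x)(2\rho_x)^{-A/2}$ everywhere, and

$$Z\ge2^{-A/2}f(x)\,I(A)\det H(x)^{-1/2}.$$

From (10) and (11), $f(\theta)\le(5nK)^{A/2}f(x)\rho_x(\theta)^{-(p+\nu)/2}$. Dividing,

$$\frac{f(\theta)}Z\le(10nK)^{A/2}\,\frac{I(p+\nu/2)}{I(A)}\,\rho_x(\theta)^{-\nu/4}g_x(\theta).$$

By Stirling's formula, the ratio of the two integrals is at most $C^{A/2}$. □

**Theorem A.1** *For every $f$ of the form (1), the mixture of Section 3.1 has $w^*\le e^{Cp}$.*

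Proof: By (4) and (12), $w^*\le B(Cn^2)^{A/2}$. Also $B\le(p+1)^{n-1}$. □

**Theorem A.2** *Every $f$ of the form (1) has distinct modes $\hat\theta_1,\dots,\hat\theta_m$, with $m\le B$, such that $g=m^{-1}\sum g_{\hat\theta_j}$ has $w^*\le e^{Cp^n}$.*

Proof: Since $A/(p+\nu)\le C$, there is a constant $b>n^2$ with $b^{p+\nu}>n^{2A}$ for all $p$. We show that every point $y$ is $b^{B+1}$-covered by a mode.

Let $\lambda(\theta)=\max_iq_i(\theta)/q_i(y)$. One of the $B+1$ intervals $(b^j,b^{j+1}]$, $0\le j\le B$, contains none of the numbers $\lambda(x_k)$. For this $j$, consider the compact set

$$U=\{\theta:\lambda(\theta)\le b^{j+1}/n^2\},$$

which contains $y$.

Suppose $\lambda(\theta)=b^{j+1}/n^2$, and let $x_k$ be a control point that $n^2$-covers $\theta$. Then $\lambda(x_k)\le b^{j+1}$, and so $\lambda(x_k)\le b^j$ by the choice of $j$. Thus $x_k\in U$. In the notation of Lemma A.2, $r^*\ge\lambda(\theta)/\lambda(x_k)\ge b/n^2$. By (10),

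$$f(\theta)/f(x_k)\le n^Ab^{-(p+\nu)/2}<1.$$

The maximum of $f$ over $U$ is therefore attained where $\lambda<b^{j+1}/n^2$. Such a point is interior to $U$, so it is a mode, and it $b^{B+1}$-covers $y$.

Choose one such mode for each $y=x_k$, and discard repetitions. By (4), every $\theta$ is $n^2b^{B+1}$-covered by a chosen mode. Now (12) gives $\log w^*\le CpB$, and $B\le(p+1)^{n-1}$. □

**Theorem A.3** *For $0<\eta<1$ there is a constant $C_\eta$, depending only on $\eta$, $n$ and the $\nu_i$, with the following property. For $p\ge2$ and every $f$ of the form (1), some mixture of at most $C_\eta p^{3(n-1)/2}\log^np$ t densities has $w^*\le1+\eta$.*

Proof: It suffices to obtain $w^*\le1+C\eta$ for small $\eta$.

*Step 1: good control points.* Put $\gamma_k=p+\nu-\max_ik_i$. For any point $y$, let

$$t_i(y)=\frac{\omega_i}{q_i(y)},\qquad\kappa(y)=\sum_k\pi_k(t(y))\,k,\qquad\gamma(y)=p+\nu-\max_i\kappa_i(y).$$

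Then $\nu\le\gamma(y)\le p+\nu$. Call $k$ *good* if $\gamma(x_k)\ge\gamma_k/4$.

At $t=t(y)$ we have $V(t)\le1$, and $\sum\pi_k\gamma_k\le\gamma(y)$ by convexity of the maximum. With (3), this gives

$$\sum_k\pi_k\Big[\frac{\gamma_k}{\gamma(y)}+\frac1n\sum_i\omega_i\frac{q_i(x_k)}{q_i(y)}\Big]\le2.$$

Hence some $x_k$ with $\gamma_k\le2\gamma(y)$ $C$-covers $y$. If $k$ is not good, then $\gamma(x_k)<\gamma(y)/2$, and we repeat the argument from $x_k$. This can happen at most $\log_2(1+p/\nu)$ times. So every point is $K$-covered by a good control point, with $K=p^C$.

*Step 2: decay of $Z(s)$.* Define

$$\Phi(s)=\min_{k\text{ good}}\gamma_k\|s-s(x_k)\|/8.$$

This function is Lipschitz with constant $A/8$.

Given $s$, let $t_i=\omega_ie^{s_i}$, and take a good $x_k$ that $K$-covers $\mu(t)$. Put $u=s-s(x_k)$, $\bar u=\max u_i$ and $\kappa=\kappa(x_k)$. Then

$$KV(t)\ge\sum_it_iq_i(x_k)=\sum_i\omega_ie^{u_i}\ge ce^{\bar u}V(t(x_k)).$$

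Jensen's inequality applied to (2) gives $D(t)\ge e^{\kappa'u}D(t(x_k))$. Since $\sum(a_i-\kappa_i)=A-p$, formula (6) yields

$$Z(s)\le(CK)^{A/2}Z(s(x_k))\exp\Big\{-\frac12\sum_i(a_i-\kappa_i)(\bar u-u_i)\Big\}.$$

Each $a_i-\kappa_i$ is at least $\gamma(x_k)\ge\gamma_k/4$. Therefore

$$Z(s)\le Ze^{\Lambda-\Phi(s)},\qquad\Lambda=C_1p\log p,\tag{13}$$

for any sufficiently large $C_1$. We allow $C_1$ to depend on $\eta$.

*Step 3: counting lattice points.* Normalize $s_n=0$, and let $\mathcal L_\delta$ be the cubic lattice of mesh $\delta$ in $R^{n-1}$. Every $s$ is within $\|\cdot\|$-distance $\delta$ of $\mathcal L_\delta$. At most $n(j+1)^{n-2}$ indices $k$ have $\gamma_k=\nu+j$. Hence, when $R/\delta\ge p$,

$$\#\{s\in\mathcal L_\delta:\Phi(s)\le R\}\le\sum_k\Big(1+\frac{16R}{\gamma_k\delta}\Big)^{n-1}\le C(R/\delta)^{n-1}\log p.\tag{14}$$

*Step 4: the central region.* Let $\tilde\psi(v)=\psi(v/\sqrt A)$ on $R^{n-1}$. The function $-\log\tilde\psi$ is convex and vanishes at $0$ together with its gradient. Its Hessian is half the covariance matrix of the first $n-1$ indicators of a multinomial trial with probabilities proportional to $\omega_ie^{v_i/\sqrt A}$. The eigenvalues of this Hessian are at most $C$ everywhere, and at least $c$ on $\|v\|\le1$. Consequently, uniformly in $p$,

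$$\tilde\psi(v)+|\nabla\tilde\psi(v)|\le Ce^{-c\|v\|},\qquad\int\tilde\psi\ge c.$$

It follows that there are $\delta_0\le1$ and $M$, depending on $\eta$ but not on $p$, with the following property. For $\delta=\delta_0/\sqrt A$ and every $u$, the Riemann sum $\delta^{n-1}\sum_{s\in\mathcal L_\delta}\psi(s-u)$ lies between $(1-\eta)\int\psi$ and $(1+\eta)\int\psi$. The same is true of the part of this sum with $\|s-u\|\le M$.

Take $C_1$ so large that $AM\le\Lambda$, and define

$$Y_0=\frac{\delta^{n-1}}{(1-\eta)\int\psi}\sum_{s\in\mathcal L_\delta,\ \Phi(s)\le16\Lambda}F_s.$$

By (5), $Y_0\le f\,(1+\eta)/(1-\eta)$ everywhere. By the Lipschitz property of $\Phi$, $Y_0(\theta)\ge f(\theta)$ whenever $\Phi(s(\theta))\le8\Lambda$. By (14), $Y_0$ has at most $C_\eta p^{3(n-1)/2}\log^np$ terms.

*Step 5: the intermediate regions.* Let $R$ run through those of the numbers $8\Lambda,16\Lambda,32\Lambda,\dots$ that are below $A\Lambda/\nu$. There are at most $C\log p$ of them. Define

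$$Y_R=e^{R/2}\sum_{s\in\mathcal L_{R/A},\ 7R/8\le\Phi(s)\le3R}F_s.$$

If $R\le\Phi(s(\theta))\le2R$, a lattice point within $R/A$ of $s(\theta)$ appears in this sum. Then $Y_R(\theta)\ge f(\theta)$ by (5). By (14), $Y_R$ has at most $Cp^{n-1}\log p$ terms. By (13), each term has integral at most $Ze^{\Lambda-3R/8}\le Ze^{-2\Lambda}$.

*Step 6: the remote region.* Suppose $\Phi(s(\theta))\ge A\Lambda/\nu$, and take a good $x_k$ that $K$-covers $\theta$. In the notation of Lemma A.2,

$$\log(r^*/\min r_i)=\|s(\theta)-s(x_k)\|\ge8\Lambda/\nu,\qquad\min r_i\ge1/K.$$

By (11), $\rho_{x_k}(\theta)\ge e^{8\Lambda/\nu}/(2K)$. For $C_1$ large, (12) then gives $f(\theta)\le Y_\infty(\theta)$, where

$$Y_\infty=Ze^{-\Lambda}\sum_kg_{x_k}.$$

Finally let $Y=Y_0+\sum_RY_R+Y_\infty$. This is a positive combination of the stated number of t densities, and $Y\ge f$ everywhere. For $C_1$ large,

$$\int Y\le Z\Big\{\frac{1+\eta}{1-\eta}+\eta\Big\}.$$

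The mixture $g=Y/\int Y$ has $w^*\le\int Y/Z$. □

**Theorem A.4** *Fix $p$, and let $f_N$ be given by (7). The infimum of $CV^2$, over all mixtures of fewer than $B$ densities whose upper level sets are convex, tends to infinity as $N\to\infty$. In particular this holds for t components with arbitrary degrees of freedom.*

Proof: In this proof the constants may depend on anything except $N$. By general position the $y_k$ are distinct, and $q_i(y_k)$ is of exact order $\lambda_{i,k_i+1}$. The parallelepiped

$$U_k=\{\theta:\ \ell_{ij}(\theta)^2\le\lambda_{i,k_i+1}/\lambda_{ij}\text{ for all }i\text{ and all }j\le k_i\}$$

shrinks to $y_k$. Its volume $v_k$ is a constant multiple of $\prod_i\prod_{j\le k_i}(\lambda_{i,k_i+1}/\lambda_{ij})^{1/2}$. On $U_k$ we have $q_i\le C\lambda_{i,k_i+1}$, and so $f_N\ge cf_N(y_k)$.

By (7), the quantity $\lambda_{i,l+1}^{a_i-l}\prod_{j\le l}\lambda_{ij}$ is divided by $N$ each time $l$ increases by one. It therefore equals $\lambda_{i1}^{a_i}N^{-l}$. Hence $f_N(y_k)v_k$ is of exact order

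$$M=N^{p/2}\prod_i\lambda_{i1}^{-a_i/2},$$

whatever the value of $k$.

Next we show that $Z\le CM$. Any $p+1$ of the $\ell_{ij}$ have a linear combination identically equal to 1. So there is a $\delta\in(0,1)$ such that at every $\theta$, at most $p$ of them satisfy $|\ell_{ij}(\theta)|<\delta$.

Let $l_i\le p$ be the largest integer such that $|\ell_{ij}(\theta)|<\delta$ for all $j\le l_i$. Then $\sum l_i\le p$ and $q_i(\theta)\ge\delta^2\lambda_{i,l_i+1}$. Thus $\theta$ is $C$-covered by any $y_k$ with $k_i\ge l_i$ for all $i$. Integrating the bound given by (10) and (11),

$$Z\le C\sum_kf_N(y_k)\det H(y_k)^{-1/2}.$$

Keeping only the terms with $j\le k_i$ in $H(y_k)$ shows that $\det H(y_k)\ge cv_k^{-2}$. So $Z\le CM$, and therefore $f_N/Z\ge c/v_k$ on $U_k$.

Suppose now that mixtures $g$ with fewer than $B$ components have bounded $CV^2$ along a sequence $N\to\infty$. Then $\int_{U_k}g^{-1}\le Cv_k^2$. By Markov's inequality, $g\ge c/v_k$ on at least half of $U_k$. Hence some component is at least $c/v_k$ on a set $U_k'\subset U_k$ of volume at least $v_k/(2B)$.

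The same component $g_j$ must occur for two indices $k\ne l$, say with $v_k\ge v_l$. The convex set $\{g_j\ge c/v_k\}$ has volume at most $v_k/c$. It contains $U_k'$ and a point $z\in U_l$, so it contains all the sets

$$(1-u)U_k'+uz,\qquad0\le u\le1/2.$$

Each of these has volume at least $2^{-p}v_k/(2B)$. The diameter of $U_k$ tends to zero while $|z-y_k|$ stays bounded below. Hence an unbounded number of these sets can be chosen disjoint, which is a contradiction. □

**Theorem A.5** *There are positive constants $h_0$ and $p_0$, depending only on $n$ and the $\nu_i$, such that the following holds for $p\ge p_0$ and $1/\log p\le h\le h_0$. The integrand given by (8) has exactly one critical point. Every mixture of $m$ elliptically symmetric densities satisfies*

$$\log(1+CV^2)\ge cp\log\cosh(chp/m)-Cpe^{-2\pi/h}-C\log(mp).\tag{15}$$

Proof: Write $e_h=e^{-2\pi/h}$. For $p_0$ large, terms of the form $e^{-chp}$ are smaller than $e_h$.

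In this proof a real number $s$ stands for the vector $(s,-s,\dots,-s)$, and $P$, $D$, $V$, $\mu$ are evaluated at the corresponding $t$ of (6). Completing the square in each coordinate of (8) gives

$$P(s)=\operatorname{diag}\{\cosh(s-\sigma_j)\},\qquad V(s)=\beta_+e^s+\beta_-e^{-s}+W(s),$$

where

$$W(s)=\frac h\pi\sum_{j=1}^p\chi(\sigma_j)\operatorname{sech}(s-\sigma_j).$$

*Step 1: $W$ is close to $G$.* The Fourier transform of $\pi^{-1}\operatorname{sech}$ is $\operatorname{sech}(\pi\xi/2)$, and that of $\chi$ is $\cosh(\pi\xi/2)\hat G(\xi)$. This gives a form of the Stieltjes inversion formula,

$$G(s)=\frac1\pi\int\chi(u)\operatorname{sech}(s-u)\,du.$$

Let $0\le s\le s_+$. Then $0\le\zeta(s)\le1-c$, and log-concavity gives $G(x)\le G(s)e^{(1-c)|x-s|}$ for real $x$. Also $|G(x+\mathrm iy)|=G(x)e^{y^2/\tau}$. So on the strip $u=x+\mathrm iy$, $|y|\le1$, the integrand and its first two derivatives in $s$ are analytic in $u$ and bounded by $CG(s)e^{-c|x-s|}$.

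We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose a function is analytic in $|y|<1$, tends to zero uniformly there as $|x|\to\infty$, and has absolute integral at most $M$ on each horizontal line. Then the trapezoidal rule of mesh $h$ on the real line has error at most $2M/(e^{2\pi/h}-1)$.

The nodes of the full rule that are missing from $W$ lie at distance at least $hp/4$ from $s$. They contribute at most $CG(s)e^{-chp}$. Therefore

$$|W^{(l)}(s)-G^{(l)}(s)|\le Ce_hG(s),\qquad l=0,1,2,\quad0\le s\le s_+.\tag{16}$$

*Step 2: unimodality.* Let $\theta$ be a critical point of $f$, and define $s$ by $e^sq_1(\theta)=e^{-s}q_2(\theta)$. The equation $\nabla f(\theta)=0$ says that $\theta=\mu(s)$. Then

$$V'(s)=\omega_1e^sq_1(\theta)-(1-\omega_1)e^{-s}q_2(\theta)=-\alpha V(s),$$

so $s$ is a critical point of $e^{\alpha s}V(s)$. Since $f$ attains its maximum, it suffices to show that this function is strictly convex. Equivalently, we show that $\mathcal DV>0$, where $\mathcal D=(d/ds+\alpha)^2$. Note that $\mathcal De^{\pm s}\ge(1-\alpha)^2e^{\pm s}>0$.

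On $[s_-,s_+]$ we have $\zeta-\alpha=(2s+hp\alpha)/\tau\ge c$. For $h_0$ small and $p_0$ large, (16) gives

$$\mathcal DW\ge G\{(\zeta-\alpha)^2-2/\tau-Ce_h\}>0.$$

For all $s$, $|W'|\le W$ and $|W''|\le W$, because the same is true of sech. Also $W(s_\pm)<2G(s_\pm)$ by (16). So, beyond the endpoint $s_\pm$,

$$|\mathcal DW(s)|\le4W(s)<8G(s_\pm)e^{|s-s_\pm|}=(1-\alpha)^2\beta_\pm e^{\pm s}.$$

Thus $\mathcal DV>0$ everywhere.

*Step 3: the mass is spread out.* The midpoint rule shows that $\log D(s)$ differs from

$$\frac1h\int_{-hp/2}^{hp/2}\log\cosh(s-u)\,du$$

by at most $(h/8)\int\operatorname{sech}^2=h/4$. On $[0,s_+]$ the derivative of this expression is $\{2s+O(e^{-hp/2})\}/h$. Hence $\log D(s)=\log D(0)+s^2/h+O(1)$ there. By (6) and the definition of $G$, there is a number $Z_0$ such that

$$Z(s)=Z_0\,e^{O(1)}\{G(s)/V(s)\}^{(A-p)/2},\qquad s_-\le s\le s_+.$$

By (16), this is at most $CZ_0e^{Cpe_h}$.

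Let $J$ be the middle third of $[s_-,s_+]$. Since $0\le\zeta\le1-c$, we have $\beta_\pm e^{\pm s}\le Ce^{-chp}G(s)$ on $J$. So $Z(s)\ge cZ_0e^{-Cpe_h}$ on $J$.

Beyond the endpoint $s_\pm$, we have $V(s)\ge G(s_\pm)e^{|s-s_\pm|}$ and $D(s)\ge D(s_\pm)e^{-p|s-s_\pm|}$. Since $A\alpha+p-(A-p)=-2\nu$, it follows that $Z(s)\le CZ_0e^{-\nu|s-s_\pm|}$ there. Altogether,

$$\int Z(s)\,ds\le CpZ_0e^{Cpe_h}.$$

On the other hand, $q_2=\dots=q_n$, so (5) gives

$$\int Z(s)\,ds=Z\int\psi(u,-u,\dots,-u)\,du\ge2Z/A.$$

Combining these bounds,

$$Z(s)/Z\ge cp^{-2}e^{-Cpe_h},\qquad s\in J.\tag{17}$$

*Step 4: some shape is missed by every component.* Let $S_j$ be a scale matrix of the component $g_j$, and put $r=\lfloor p/20\rfloor$. If $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $S_j^{1/2}P(s)S_j^{1/2}$, define

$$\Delta_j(s)=\log(\lambda_{r+1}/\lambda_{p-r}).$$

On a subspace of codimension $2r$, the ratio $x'P(s)x/x'S_j^{-1}x$ varies by a factor of at most $e^{\Delta_j(s)}$. Take $s<\tilde s$ in $J$. On a subspace of codimension at most $4r$, the ratio $x'P(\tilde s)x/x'P(s)x$ then varies by a factor of at most $e^{\Delta_j(s)+\Delta_j(\tilde s)}$.

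This last ratio is at least $e^{(\tilde s-s)/2}$ on the span of the coordinates with $\sigma_l\le0$, because $s\ge1$ and $\tanh1>1/2$. It is at most 1 on the span of the coordinates with $\sigma_l\ge s_+$. Both spans have dimension at least $p/4-1>4r$, so both meet the subspace nontrivially. Hence

$$\Delta_j(s)+\Delta_j(\tilde s)\ge(\tilde s-s)/2.$$

Take $m+1$ points of $J$ with spacing $hp/(24m)$, and put $\Delta=hp/(96m)$. For each $j$, at most one of these points has $\Delta_j(s)<\Delta$. So we may fix $s\in J$ with $\Delta_j(s)\ge\Delta$ for all $j$.

*Step 5: separation.* Let $f_s=F_s/Z(s)$. This is a t density with scale matrix proportional to $P(s)^{-1}$.

For a given $j$, use affine coordinates in which $g_j$ is spherically symmetric about the origin. In the span of the $r+1$ longest principal axes of $f_s$, choose an $r$-dimensional subspace orthogonal to the center of $f_s$. Choose another in the same way from the $r+1$ shortest axes. Let $T_j$ be the squared length of the projection on the first subspace, divided by that on the second.

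Under $g_j$, $T_j$ has the $F(r,r)$ distribution. Under $f_s$, which is a scale mixture of normals, $T_j$ is stochastically at least $e^\Delta$ times an $F(r,r)$ variable. For independent chi-square variables $X_1,X_2$ with $r$ degrees of freedom, Chernoff's bound gives

$$\Pr(X_1\ge e^{\Delta/2}X_2)\le\inf_{0<u<1/2}\{(1-2u)(1+2ue^{\Delta/2})\}^{-r/2}=\cosh(\Delta/4)^{-r}.$$

Call the right side $\beta$, and let $\mathcal E=\bigcap_j\{T_j\ge e^{\Delta/2}\}$. This event has probability at most $\beta$ under $g$, and at least $1-m\beta$ under $f_s$.

If $m\beta\le1/2$, the Cauchy–Schwarz inequality on $\mathcal E$ gives $\int f_s^2/g\ge1/(4\beta)$. In any case $\int f_s^2/g\ge1$. Thus $\int f_s^2/g\ge1/(4m\beta)$. Since $f\ge F_s$,

$$1+CV^2\ge\Big(\frac{Z(s)}Z\Big)^2\frac{\cosh(\Delta/4)^r}{4m}.$$

With (17), this proves (15). □

**Corollary A.1** *For all large $p$, each of the following holds for some unimodal $f$ of the form (1) and every mixture of $m$ t densities.*

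*(a) If $m=1$, then $\log(1+CV^2)\ge cp^2$.*

*(b) If $m\le p+1$, then $\log(1+CV^2)\ge cp$.*

*(c) If $m\le p^{3/2}/\log^2p$, then $\log(1+CV^2)\ge c\log^2p$.*

Proof: Use $\log\cosh x\ge c\min(x,x^2)$ in (15). For (a), take $h=h_0$. For (b), take $h$ to be a small constant, noting that $e^{-2\pi/h}=o(h^2)$ as $h\to0$. For (c), take $h=1/\log p$. □
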